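# Completeness Guarantees for Rule-Based Ontology Reasoners: Verification versus Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable ontology reasoners are typically rule engines, and they may miss answers. Cuenca Grau, Motik, Stoilos, and Horrocks showed that completeness for a fixed query and ontology can sometimes be decided by running a reasoner on finitely many data sets, and they gave recursive examples where it cannot. Since their tests treat the reasoner as a black box, one may hope to do better by reading its rules.

We prove that this hope fails for sound reasoners written in datalog with inequality. Fix any first-order ontology and any union of conjunctive queries (UCQ) for which at least one such reasoner is complete. If the query has a UCQ rewriting, a finite test suite decides completeness. In every other case, completeness is $\Pi^0_1$-complete even when the program is given, and no computable function of the program's size bounds its smallest counterexample. The main tool is that every such program can simulate all of least fixpoint logic on its own minimal inputs.

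Under the same assumption, we prove a second dichotomy, with a different boundary, for reasoners that materialise facts before seeing the query. It covers concept queries over arbitrary ontologies and all ground conjunctive queries over $\mathcal{ALCHI}$. For rules without inequality, both dichotomies still hold for $\mathcal{ELH}_\bot$ ontologies, but they fail for a single axiom with an inverse role.

## 1. Introduction

Applications that query large amounts of data through an ontology often rely on rule engines, such as the OWL 2 RL systems built on triple stores. These engines run in time polynomial in the data and are meant to return only correct answers, but they need not return all of them. The ontology $\mathcal T$ and the query $\mathcal Q$ are usually known long before the data. A developer would therefore like to know whether an engine is *$(\mathcal Q,\mathcal T)$-complete*, that is, whether it finds all answers on every data set.

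Cuenca Grau, Motik, Stoilos, and Horrocks (2012) approached this question by testing. If $\mathcal Q$ has a UCQ rewriting w.r.t. $\mathcal T$, finitely many data sets decide the completeness of every reasoner that is monotonic and insensitive to the names of individuals. For recursive ontologies, they constructed test suites that are sufficient for completeness but in general not necessary. For the ontology $\{\exists R.A\sqsubseteq A\}$ and particular queries, they showed that no finite suite is both (their Theorems 3.21 and 3.38).

Those impossibility proofs use a reasoner that unfolds the recursion just far enough to handle the largest test. Such a reasoner is exposed by a glance at its rules, or even by a bound on their size. In conformance testing of finite automata, a size bound is precisely what makes finite tests conclusive (Chow, 1978). It thus remains to be determined whether these limits apply only to black-box testing, or to every method of obtaining completeness guarantees.

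Known results on datalog do not settle this. Containment of programs is undecidable (Shmueli, 1993), but here one side of the containment is fixed by the application and may be very simple. For context-free grammars, fixing one side makes containment decidable for some infinite languages (Hopcroft, 1969), including the language $R^*$ that underlies the ontology above. Uniform containment is decidable (Sagiv, 1988). So is containment for monadic programs and their relatives (Cosmadakis, Gaifman, Kanellakis, & Vardi, 1988; Bourhis, Krötzsch, & Rudolph, 2014) and for queries mediated by Horn description logics (Bienvenu, Hansen, Lutz, & Wolter, 2016). The Rice-style theorem of Gaifman, Mairson, Sagiv, and Vardi (1993) concerns properties implied by boundedness, and completeness is not among them. Finally, the Rice–Shapiro theorem (Rice, 1956) reduces verification to finite observation, but it concerns Turing-complete languages.

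In Section 3 we answer the question for sound reasoners written in datalog with inequality, for *every* first-order $\mathcal T$ and *every* UCQ $\mathcal Q$. If no such reasoner is complete, there is nothing to verify. Otherwise, either a finite test suite decides completeness, or completeness is not even semidecidable from the program (Theorem 3.9). The first case occurs exactly when $\mathcal Q$ has a UCQ rewriting. For this class of reasoners, the tests of Cuenca Grau et al. therefore succeed in every nontrivial case in which any exact method does. An analogous result holds for comparison with a fixed, possibly incomplete, reasoner (Theorem 3.8).

The difficulty is that we cannot design the data on which a machine is to be simulated, since the data is dictated by $\mathcal Q$ and $\mathcal T$. We overcome this by observing that, on a minimal data set for an answer, every derivation uses every assertion. A program can therefore test the absence of a fact, or a universally quantified condition, by calling *itself* on part of the data. It thereby acquires the power of least fixpoint logic and can use its own recursion depth as a clock. Related ideas are the simulation of universal quantifiers along a built-in successor relation (Papadimitriou, 1985) and the monotone simulation of negation for slice functions (Berkowitz, 1982). Our construction needs neither an order nor counting.

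In Section 4 we consider reasoners that first materialise facts and then evaluate the query. For these, some recursive queries do admit exact tests. We again show that testing succeeds whenever verification does, provided that a complete reasoner exists and $\mathcal Q$ is a *local* ground conjunctive query (Theorem 4.6). This includes concept queries over arbitrary ontologies and all ground conjunctive queries over $\mathcal{ALCHI}$.

In Section 5 we remove inequality from the rules. Both dichotomies survive for $\mathcal{ELH}_\bot$, the core of OWL 2 EL, and we give a sufficient condition for undecidability in $\mathcal{ALCHI}$. Inequality cannot be dropped in general: for one OWL 2 RL axiom with an inverse role, completeness of plain datalog reasoners is decidable although no finite set of tests decides it.

## 2. Preliminaries

### 2.1 Ontologies, Queries, and Witnesses

We use the terminology of Cuenca Grau et al. (2012). A *TBox* $\mathcal T$ is a finite set of function-free first-order sentences; equality, if present, is an ordinary axiomatised predicate. A *UCQ* $\mathcal Q$ is a finite set of datalog rules whose head predicate $Q$ occurs neither in the bodies nor in $\mathcal T$.

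Throughout, $\mathcal T$ and $\mathcal Q$ are fixed, and $I$ is the set of individuals occurring in them. We fix a finite set $\sigma$ of predicates that contains all their predicates except $Q$. If $\mathcal T$ is in a named description logic, $\sigma$ consists of atomic concepts and roles. An *ABox* $\mathcal A$ is a finite set of $\sigma$-facts, and $\mathrm{dom}(\mathcal A)$ consists of $I$ and the individuals of $\mathcal A$.

**Definition 2.1.** A *goal* over $\mathcal A$ is $\bot$ or a fact $Q(\vec a)$ with $\vec a$ over $\mathrm{dom}(\mathcal A)$. A pair $(\mathcal A,\alpha)$ of an ABox and a goal over it is a *witness* if

- $\alpha=\bot$ and $\mathcal T\cup\mathcal A$ is unsatisfiable, or
- $\alpha=Q(\vec a)$, $\mathcal T\cup\mathcal A$ is satisfiable, and $\mathcal T\cup\mathcal Q\cup\mathcal A\models\alpha$.

The witness is *minimal* if $(\mathcal A',\alpha)$ is not a witness for any $\mathcal A'\subsetneq\mathcal A$.

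A *homomorphism* from $(\mathcal B,\beta)$ to $(\mathcal A,\alpha)$ is a map $g:\mathrm{dom}(\mathcal B)\to\mathrm{dom}(\mathcal A)$ that fixes $I$ and satisfies $g(\mathcal B)\subseteq\mathcal A$ and $g(\beta)=\alpha$. Entailment of goals is preserved under homomorphisms.

We write $\mathcal A|_D$ for the assertions of $\mathcal A$ whose arguments all lie in $D$. The ABox $\mathcal A-x$ is obtained by deleting the assertions that mention $x$, and $\mathcal A-xy$ by deleting those that mention both $x$ and $y$. The *Gaifman graph* $G(\mathcal A)$ has vertex set $\mathrm{dom}(\mathcal A)$ and joins distinct individuals that occur in a common assertion.

### 2.2 Datalog with Inequality

A *program* $\mathcal P$ is a finite set of safe datalog rules whose bodies may contain tests $s\ne t$ on names. It is *plain* if it has no such tests. A program may use the individuals in $I$, the predicates in $\sigma$, the predicate $Q$, the nullary predicate $\bot$, and any *private* predicates. We write $\mathcal P(\mathcal A)$ for the least set of facts that contains $\mathcal A$ and is closed under the rules. Since $\mathrm{dom}(\mathcal A)$ is definable, we freely let variables range over it.

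Programs are monotonic and invariant under injective renamings that fix $I$. Plain programs are preserved under homomorphisms. The following observation is standard.

**Proposition 2.2.** *For each program $\mathcal P$ there is $k\ge1$ such that, for each goal $\alpha\in\mathcal P(\mathcal A)$, some pair $(\mathcal B,\beta)$ with $\beta\in\mathcal P(\mathcal B)$ maps homomorphically to $(\mathcal A,\alpha)$ and $G(\mathcal B)$ has treewidth less than $k$.*

*Proof.* Take a tree of rule instances that derives $\alpha$. For each individual $a\notin I$, consider the nodes that mention $a$, and give $a$ a separate fresh name on each connected component of this set. The renaming is injective within each instance, so inequalities remain true and we obtain a derivation. Let $\mathcal B$ consist of its input facts, and let $\beta$ be its conclusion. Restoring the names is a homomorphism. The individuals of each instance, together with $I$, form the bags of a tree decomposition. ∎

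### 2.3 Fixpoint Logic, Paths, and Counter Machines

We write LFP for least fixpoint logic. An *induction* is a formula $\psi(X,\vec x)$ that is first-order in $X$ and in some LFP-definable relations, and is positive in $X$. On a finite structure, its stages are $X^0=\emptyset$ and $X^{i+1}=\{\vec a\mid\psi(X^i,\vec a)\}$. Its *depth* is the least $d$ with $X^d=X^{d+1}$. The *rank* of a tuple in $X^d$ is the least $i$ for which it belongs to $X^i$.

**Fact 2.3.**

1. *(Moschovakis, 1974) For each induction, the relation "$\vec a$ and $\vec b$ have ranks, and the rank of $\vec a$ is at most that of $\vec b$" is LFP-definable.*
2. *(Immerman, 1986) On finite structures, each LFP formula is equivalent to one of the form $\chi(X^\infty,\vec x)$, where $X^\infty$ is the least fixpoint of $\theta(X,\vec y)$, and $\theta$ and $\chi$ are first-order and positive in $X$.*

In the second statement, structures with fewer than two elements, including those with empty domain, can be handled by a case distinction in $\chi$.

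A graph with no path on $\ell$ vertices has tree-depth less than $\ell$. The finiteness theorem for tree-depth therefore gives the following.

**Fact 2.4** (Nešetřil & Ossona de Mendez, 2006; Rossman, 2008). *For each $\ell$, the pairs $(\mathcal A,\alpha)$ such that $G(\mathcal A)$ has no path on $\ell$ vertices fall into finitely many classes under homomorphic equivalence.*

A *machine* is a deterministic two-counter machine started with both counters at zero. The set of machines that do not halt is $\Pi^0_1$-complete (Minsky, 1967).

## 3. Verifying Rule-Based Reasoners

### 3.1 Reasoners and Guarantees

An engine that compiles $\mathcal T$ and $\mathcal Q$ into rules is described by the program that it produces.

**Definition 3.1.** A *rule-based reasoner* is a program $\mathcal P$. It is *sound* if, for each $\mathcal A$, every goal in $\mathcal P(\mathcal A)$ is entailed by $\mathcal T\cup\mathcal Q\cup\mathcal A$. It *misses* a witness $(\mathcal A,\alpha)$ if $\alpha\notin\mathcal P(\mathcal A)$. It is *complete* if it is sound and misses no witness.

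A *UCQ rewriting* is a complete plain reasoner whose rules have only $\sigma$-atoms in the body, and $\bot$ or a $Q$-atom in the head.

For sound reasoners, these notions agree with those of Cuenca Grau et al. (2012), restricted to ABoxes over $\sigma$. Every rule-based reasoner is monotonic and weakly faithful in their sense. We now distinguish three increasingly liberal ways of establishing completeness.

**Definition 3.2.** A class $\mathcal C$ of sound rule-based reasoners is

- *testable* if there is a finite set of witnesses such that each incomplete $\mathcal P\in\mathcal C$ misses one of them;
- *boundedly testable* if there is a computable function $f$ such that each incomplete $\mathcal P\in\mathcal C$ misses a witness with at most $f(|\mathcal P|)$ assertions;
- *verifiable* if some algorithm, given $\mathcal P\in\mathcal C$, accepts exactly when $\mathcal P$ is complete (it need not terminate otherwise).

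The class is *hard* if from each machine $M$ one can compute a member of $\mathcal C$ that is complete if and only if $M$ does not halt.

Testability means that there is an exhaustive $\mathcal Q$-simple test suite in the sense of Cuenca Grau et al. Verifiability allows adaptive testing, static analysis, and the search for a proof in any sound system with checkable proofs.

**Proposition 3.3.** *Assume that some rule-based reasoner is complete. Then each testable class is boundedly testable, and each boundedly testable class is verifiable. For a hard class, completeness is $\Pi^0_1$-complete, so the class is not verifiable.*

*Proof.* For the first claim, take $f$ constant. A fixed complete reasoner decides whether a pair is a witness. We can therefore try all witnesses up to a given size, of which there are finitely many up to isomorphism. This proves the second claim and shows that incompleteness is semidecidable. The third claim follows. ∎

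To show that the three notions coincide for a class, it thus suffices to show that the class is testable or hard.

### 3.2 The Power of a Program on Its Minimal Inputs

**Example 3.4.** Let $\mathcal T=\{\exists R.A\sqsubseteq A\}$ and $\mathcal Q=\{A(x)\to Q(x)\}$. A minimal witness for $Q(a)$ is a simple directed path from $a$ to an instance of $A$. On such an ABox, $R(b,c)$ is absent exactly when the end of the path can be reached without using $R(b,c)$. All individuals have a given property exactly when the end can be reached through individuals with that property. Both conditions are positive. ◇

To generalise this, let $\vec z$ be variables for the arguments of a goal. Every construction below is carried out once for $\bot$, with $\vec z$ empty, and once for $Q$.

A *view* is a predicate computed by a program whose head predicates are all private and carry $\vec z$ as extra arguments, which each rule passes on unchanged. Given a pair $(\mathcal A,\alpha)$, we set $\vec z$ to the arguments of $\alpha$, and the view becomes a relation on $\mathrm{dom}(\mathcal A)$. We leave $\vec z$ implicit. Formulas over views are evaluated on $\mathrm{dom}(\mathcal A)$ and may use the individuals in $I$.

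Suppose that views describe an ABox $\mathcal B(\vec p)\subseteq\mathcal A$ for each tuple $\vec p$. We can then *call* a program $\mathcal P$ on $\mathcal B(\vec p)$. To do so, give each predicate of $\mathcal P$ a fresh name and extra arguments $\vec p,\vec z$, and feed $\mathcal B(\vec p)$ into the renamed $\sigma$-predicates. This yields a view that holds for $\vec p$ exactly when $\alpha\in\mathcal P(\mathcal B(\vec p))$.

**Definition 3.5.** A pair $(\mathcal A,\alpha)$ is *spanning* for $\mathcal P$ if $\alpha\in\mathcal P(\mathcal A)$, and $\alpha\notin\mathcal P(\mathcal A-x)$ for each $x\in\mathrm{dom}(\mathcal A)\setminus I$.

**Lemma 3.6.** *Let $\mathbf W$ be a set of spanning pairs for $\mathcal P$. Let $V_1,\dots,V_m$ and $\bar V_1,\dots,\bar V_m$ be views such that $\bar V_i$ is the complement of $V_i$ on each pair in $\mathbf W$. Then, for each LFP formula over $V_1,\dots,V_m$, there is a view that agrees with it on each pair in $\mathbf W$.*

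*Proof.* Take $\theta$ and $\chi$ from Fact 2.3(2). Push negations down to the atoms and replace $\neg V_i$ by $\bar V_i$. For each subformula $\eta(\vec x)$ of $\theta$ or $\chi$, introduce a private predicate $S_\eta(\vec x)$. Atoms, equalities, inequalities, conjunctions, disjunctions, and existential quantifiers are translated into rules in the usual way.

For $\eta=\forall y.\eta'(\vec x,y)$, let $D(\vec x)=\{y\mid S_{\eta'}(\vec x,y)\}$. The ABox $\mathcal A|_{D(\vec x)}$ is described by the rules
$$R(u_1,\dots,u_n)\wedge S_{\eta'}(\vec x,u_1)\wedge\dots\wedge S_{\eta'}(\vec x,u_n)\to R^\eta(\vec u,\vec x)\qquad(R\in\sigma).$$
Call $\mathcal P$ on this ABox. Derive $S_\eta(\vec x)$ if the call succeeds and $S_{\eta'}(\vec x,c)$ holds for each $c\in I$. Finally, add the rule $S_\theta(\vec y)\to X(\vec y)$.

Fix $(\mathcal A,\alpha)\in\mathbf W$. Since the pair is spanning, each $D\subseteq\mathrm{dom}(\mathcal A)$ satisfies
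$$D=\mathrm{dom}(\mathcal A)\quad\text{if and only if}\quad I\subseteq D\ \text{ and }\ \alpha\in\mathcal P(\mathcal A|_D).\tag{1}$$
First omit the final rule and regard $X$ as an arbitrary input relation. By (1) and induction on $\eta$, each $S_\eta$ computes exactly the relation defined by $\eta$. With the final rule, the program therefore computes the least $X$ that is closed under $\theta$, which is $X^\infty$. Hence $S_\chi$ is the required view. ∎

The stages of any induction can now serve as a clock for simulating a machine.

**Lemma 3.7.** *Under the assumptions of Lemma 3.6, let $\psi$ be an induction over $V_1,\dots,V_m$, and let $d(\mathcal A,\alpha)$ be its depth. From each machine $M$ one can compute a program $\mathcal P_M$, with no $\sigma$-predicate in a head, such that*

1. *on every ABox, each goal derived by $\mathcal P_M$ is derived by $\mathcal P$; and*
2. *for $(\mathcal A,\alpha)\in\mathbf W$, we have $\alpha\in\mathcal P_M(\mathcal A)$ if and only if $M$ performs at least $d(\mathcal A,\alpha)-1$ steps.*

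*Proof.* By Fact 2.3(1), the following are LFP-definable:

- $\mathsf{Zero}$, the tuples of rank 1;
- $\mathsf{Succ}$, the pairs of tuples with consecutive ranks;
- $\mathsf{Last}$, the tuples of greatest rank;
- $\mathsf{Empty}$, which says that the depth is zero.

Lemma 3.6 gives fixed views that compute these on $\mathbf W$. We simulate $M$ by rules whose variables stand for tuples. Rule (2) uses the initial state $s_0$. Rule (3) is for a state that increments the first counter. Rules (4) and (5) are for a state that tests it for zero and otherwise decrements it. The second counter is treated symmetrically, and (6) is included for every state.
$$\mathsf{Zero}(u)\to \mathsf{Conf}_{s_0}(u,u,u)\tag{2}$$
$$\mathsf{Conf}_s(t,u,v)\wedge\mathsf{Succ}(t,t')\wedge\mathsf{Succ}(u,u')\to\mathsf{Conf}_{s'}(t',u',v)\tag{3}$$
$$\mathsf{Conf}_s(t,u,v)\wedge\mathsf{Succ}(t,t')\wedge\mathsf{Zero}(u)\to\mathsf{Conf}_{s'}(t',u,v)\tag{4}$$
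$$\mathsf{Conf}_s(t,u,v)\wedge\mathsf{Succ}(t,t')\wedge\mathsf{Succ}(u',u)\to\mathsf{Conf}_{s''}(t',u',v)\tag{5}$$
$$\mathsf{Conf}_s(t,u,v)\to\mathsf{Alive}(t)\tag{6}$$
The program $\mathcal P_M$ derives $\alpha$ if a call of $\mathcal P$ on the whole ABox succeeds and either $\mathsf{Empty}$ holds or $\mathsf{Alive}(t)\wedge\mathsf{Last}(t)$ holds for some $t$. This gives the first property.

On a pair in $\mathbf W$, let a tuple of rank $i+1$ represent the number $i$. By induction on derivations, each derived $\mathsf{Conf}_s(t,u,v)$ describes the configuration of $M$ at the time represented by $t$. Conversely, choose one tuple of each rank. The counters never exceed the time, so the rules reproduce the run on these tuples until $M$ halts or the last rank is reached. This gives the second property. ∎

### 3.3 The Dichotomy

We first treat comparison of reasoners. For sound $\mathcal P$ and $\mathcal P'$, write $\mathcal P\le\mathcal P'$ if each witness missed by $\mathcal P'$ is missed by $\mathcal P$. This is the relation $\le_{\mathcal Q,\mathcal T}$ of Cuenca Grau et al. (2012).

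A witness $(\mathcal A,\alpha)$ is *$\mathcal P$-minimal* if $\mathcal P$ derives $\alpha$ from $\mathcal A$ but from no proper subset. By soundness and monotonicity, $\mathcal P\le\mathcal P'$ holds exactly when $\mathcal P'$ misses no $\mathcal P$-minimal witness.

**Theorem 3.8.** *Let $\mathcal P$ be a sound rule-based reasoner. If it has finitely many $\mathcal P$-minimal witnesses up to isomorphism, then running a sound $\mathcal P'$ on them decides $\mathcal P\le\mathcal P'$. Otherwise, from each machine $M$ one can compute a sound $\mathcal P_M$ such that $\mathcal P\le\mathcal P_M$ if and only if $M$ does not halt.*

*Proof.* The first claim follows from the preceding remark. For the second, let $\mathbf W$ be the set of $\mathcal P$-minimal witnesses, all of which are spanning. Each $R\in\sigma$ can be copied into a view. Define
$$\bar R(\vec t)\quad\text{if and only if}\quad\alpha\in\mathcal P(\mathcal A\setminus\{R(\vec t)\}).$$
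This is a view, because the remaining $R$-facts are those $R(\vec u)$ with $u_i\ne t_i$ for some $i$. By minimality, $\bar R$ is the complement of $R$ on $\mathbf W$.

Code the predicates of $\mathcal P$ into a single relation, using equality patterns in extra arguments as tags. This gives a first-order induction $\psi$ over $\sigma$ whose stages are the rounds of the bottom-up evaluation of $\mathcal P$ whenever there are at least two individuals.

Let $b\ge2$ bound the number of atoms in a rule body. A goal derived within $d$ rounds depends on at most $b^d$ assertions. Hence $|\mathcal A|\le b^{d(\mathcal A,\alpha)}$ for each pair in $\mathbf W$ with at least two individuals. The depth is therefore unbounded on every infinite set of pairwise nonisomorphic members of $\mathbf W$.

Take $\mathcal P_M$ from Lemma 3.7. It is sound by the first property of that lemma. If $M$ does not halt, $\mathcal P_M$ misses no member of $\mathbf W$. If $M$ halts after $h$ steps, it misses each member of depth greater than $h+1$. ∎

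Our main result follows.

**Theorem 3.9.** *Let $\mathcal T$ be an arbitrary TBox and $\mathcal Q$ an arbitrary UCQ such that some rule-based reasoner is complete. For the class of all sound rule-based reasoners, the following are equivalent:*

1. *$\mathcal Q$ has a UCQ rewriting w.r.t. $\mathcal T$;*
2. *the class is testable;*
3. *the class is boundedly testable;*
4. *the class is verifiable.*

*If these conditions fail, the class is hard and completeness is $\Pi^0_1$-complete.*

*Proof.* Let $\mathcal P$ be complete. Then the $\mathcal P$-minimal witnesses are the minimal witnesses, and a sound $\mathcal P'$ is complete exactly when $\mathcal P\le\mathcal P'$.

A UCQ rewriting exists exactly when there are finitely many minimal witnesses up to isomorphism. Indeed, the longest body of a rewriting bounds their size. Conversely, replacing the individuals outside $I$ by variables turns finitely many minimal witnesses into the rules of a rewriting.

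By Theorem 3.8, the class is testable if condition 1 holds and hard otherwise. Proposition 3.3 completes the proof. ∎

The implication from 1 to 2 is due to Cuenca Grau et al. (2012, Theorem 3.27). For conjunctive queries and Horn logics such as $\mathcal{ELHI}_\bot$, condition 1 is itself decidable (Bienvenu et al., 2016).

Theorem 3.8 also has a reading without ontologies. If $\mathcal T$ makes every ABox satisfiable and every tuple an answer, then all programs without $\bot$ are sound, and $\le$ is query containment. Thus, in datalog with inequality, *containment of a fixed program in a given program is decidable if and only if the fixed program is equivalent to a UCQ with inequalities.*

## 4. Verifying Materialising Reasoners

Many systems saturate the data before they see the query. Such a system must reuse the facts that it derives, so a small test can establish an entire induction step. This moves the boundary of testability. We show that the boundary of verifiability moves with it.

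### 4.1 Finite Bases and Local Queries

In this section, $\mathcal Q=\{q(\vec z)\to Q(\vec z)\}$ is a *ground conjunctive query*: $q$ is a set of $\sigma$-atoms whose variables are listed in $\vec z$. We put $[Q(\vec a)]=q(\vec a)$ and $[\bot]=\{\bot\}$.

**Definition 4.1.** A *materialising reasoner* is a program $\mathcal F\cup\mathcal Q$ such that $\mathcal F$ does not mention $Q$ and, for each $\mathcal A$, every $\sigma$-fact or $\bot$ in $\mathcal F(\mathcal A)$ is entailed by $\mathcal T\cup\mathcal A$.

We identify the reasoner with $\mathcal F$. It derives $\alpha$ exactly when $[\alpha]\subseteq\mathcal F(\mathcal A)$. Plain materialising reasoners are first-order reproducible in the sense of Cuenca Grau et al. (2012).

**Definition 4.2.** Let $\Gamma_n$ be the set of all safe rules $\varphi\to\bot$ and $\varphi\to q(\vec t)$ over $n$ fixed variables that are entailed by $\mathcal T$, where $\varphi$ is a set of $\sigma$-atoms. The query *has a finite basis* if some $\Gamma_n$ is a complete materialising reasoner.

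The query is *local* if $G(\mathcal A\cup q(\vec a))=G(\mathcal A)$ for each witness $(\mathcal A,Q(\vec a))$.

A query with only unary atoms is local for every TBox. Every ground conjunctive query is local for an $\mathcal{ALCHI}$-TBox, by the forest model property.

**Example 4.3.** Let $\mathcal T=\{\exists R.A\sqsubseteq A\}$. The query $A(x)$ has no UCQ rewriting, but $\Gamma_2$ contains $\mathcal T$ and is complete. The query $A(x)\wedge B(x)$ has no finite basis: $\Gamma_n$ derives nothing from a path with $n+1$ individuals that starts in $B$ and ends in $A$. ◇

### 4.2 Critical ABoxes

The construction of Section 3 does not apply directly. A materialising reasoner adds facts to a minimal witness, after which the witness is no longer minimal. We therefore use a weaker form of minimality that survives saturation, together with a clock that reads only the Gaifman graph.

An ABox is *$n$-closed* if $\Gamma_n$ adds nothing to it, not even $\bot$. It is *closed* if it is $n$-closed for all $n$. Equivalently, $\mathcal A$ is closed if $[\alpha]\subseteq\mathcal A$ for each witness $(\mathcal A,\alpha)$.

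An ABox $\mathcal W$ is *critical* if it is not closed, but $\mathcal W-x$ is closed for each $x\in\mathrm{dom}(\mathcal W)\setminus I$ and $\mathcal W-xy$ is closed for each edge $xy$ of $G(\mathcal W)$.

**Lemma 4.4.** *Assume that $\mathcal Q$ is local and has no finite basis, and that some rule-based reasoner $\mathcal P$ is complete. Then there is $k$ such that, for each $\ell$, the Gaifman graph of some critical ABox has treewidth less than $k$ and contains a path on $\ell$ vertices.*

*Proof.* Take $k$ from Proposition 2.2 and fix $n$. We use the following observation.

(∗) Suppose that the body $\varphi$ of a ground instance of a rule in $\Gamma_n$ maps homomorphically to an $n$-closed ABox. Then the head is not $\bot$, and it adds no edge to $G(\varphi)$.

Indeed, $\varphi$ has at most $n$ individuals outside $I$. If it were unsatisfiable with $\mathcal T$, then $\Gamma_n$ would derive $\bot$ from that ABox. So $\varphi$ is satisfiable, and locality applies.

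The reasoner $\Gamma_n$ misses a witness. Saturating its ABox with $\Gamma_n$ gives an $n$-closed ABox $\mathcal A$ and a witness $(\mathcal A,\alpha)$ with $[\alpha]\not\subseteq\mathcal A$. Proposition 2.2 gives $(\mathcal B,\beta)$ and a homomorphism $g$ to $(\mathcal A,\alpha)$.

Let $\mathcal B^+$ contain each fact over $\mathrm{dom}(\mathcal B)$ whose image under $g$ lies in $\mathcal A$ and whose arguments are pairwise equal or adjacent in $G(\mathcal B)$. Then $\mathcal B\subseteq\mathcal B^+$ and $G(\mathcal B^+)=G(\mathcal B)$. Since $\mathcal A$ is $n$-closed, (∗) shows that $\mathcal B^+$ is $n$-closed. It is not closed, because it entails $\beta$, and $[\beta]\subseteq\mathcal B^+$ would imply $[\alpha]\subseteq\mathcal A$.

Let $\mathcal W_n$ be a minimal subset of $\mathcal B^+$ that is $n$-closed but not closed. Each $\mathcal W_n-x$ with $x\notin I$ is $n$-closed because the rules are safe. Each $\mathcal W_n-xy$ is $n$-closed by (∗). By minimality, $\mathcal W_n$ is critical. It has treewidth less than $k$. It has more than $n$ individuals, since otherwise being $n$-closed would make it closed.

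Choose a witness $(\mathcal W_n,\alpha_n)$ with $[\alpha_n]\not\subseteq\mathcal W_n$. Every endomorphism of this pair is surjective: if one missed $x$, the closed ABox $\mathcal W_n-x$ would entail $\alpha_n$. Hence two such pairs of different sizes are not homomorphically equivalent. Their sizes are unbounded, so Fact 2.4 yields arbitrarily long paths. ∎

Our clock counts rounds in the cops-and-robber game of Seymour and Thomas (1993).

**Lemma 4.5.** *For each $k\ge1$ there is an induction $\psi_k$ on graphs whose depth exceeds $j$ on every graph of treewidth less than $k$ that contains a path on more than $(k+1)^j$ vertices.*

*Proof.* Let $\vec x$ and $\vec y$ be $k$-tuples. Let the LFP formula $\mathsf{Reach}(\vec x,\vec y,v,u)$ say that some path from $v$ to $u$ avoids the vertices common to $\vec x$ and $\vec y$. Define
$$\psi_k(X,\vec x,v)=\bigvee_i v=x_i\ \vee\ \exists\vec y\,\forall u.\big[\mathsf{Reach}(\vec x,\vec y,v,u)\to X(\vec y,u)\big].$$

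Take a rooted tree decomposition with nonempty bags of size at most $k$. Suppose that $\vec x$ lists a bag and $v$ occurs in the subtree rooted there. Then $(\vec x,v)$ is in the fixpoint, by induction from the leaves: if $v$ is not in $\vec x$, let $\vec y$ list the child bag on the side of $v$. Choosing the root bag for $\vec y$ now shows that every tuple is in the fixpoint.

Next, if a path on at least $(k+1)^i$ vertices contains $v$ and avoids $\vec x$, then $(\vec x,v)\notin X^i$. This is clear for $i=0$. For $i>0$, any $\vec y$ leaves untouched a subpath on at least $(k+1)^{i-1}$ vertices. A vertex $u$ of that subpath satisfies $\mathsf{Reach}(\vec x,\vec y,v,u)$, and $(\vec y,u)\notin X^{i-1}$ by induction.

Placing all of $\vec x$ at one end of the given path thus yields a tuple of rank greater than $j$. ∎

### 4.3 The Dichotomy

**Theorem 4.6.** *Let $\mathcal T$ be an arbitrary TBox and $\mathcal Q$ a local ground conjunctive query such that some rule-based reasoner is complete. The class of materialising reasoners is testable if $\mathcal Q$ has a finite basis, and hard otherwise. Hence testability, bounded testability, and verifiability coincide for this class.*

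*Proof.* Assume first that $\Gamma_n$ is complete. As tests, take all witnesses over $I$ and $n$ further individuals. Let $\mathcal F$ miss none of them, and let $(\mathcal A,\alpha)$ be any witness. If $\bot\in\mathcal F(\mathcal A)$, then $\alpha=\bot$ by soundness, and $\mathcal F$ derives it.

Otherwise, consider an instance of a rule in $\Gamma_n$ whose body $\varphi$ lies in $\mathcal F(\mathcal A)$. We have $\mathcal F(\varphi)\subseteq\mathcal F(\mathcal A)$, and $\mathcal F$ misses no witness on $\varphi$. So $\varphi$ is satisfiable, and the head of the instance lies in $\mathcal F(\varphi)$. Hence $[\alpha]\subseteq\Gamma_n(\mathcal A)\subseteq\mathcal F(\mathcal A)$, and $\mathcal F$ is complete.

Now assume that there is no finite basis, and let $\mathcal P$ be complete. Call $(\mathcal A,\alpha)$ *tight* if it is spanning for $\mathcal P$ and $\alpha\notin\mathcal P(\mathcal A-xy)$ for each edge $xy$. Adjacency in $G(\mathcal A)$ is a view. On tight pairs, its complement is the view
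$$x=y\quad\text{or}\quad\alpha\in\mathcal P(\mathcal A-xy).$$
Take $k$ from Lemma 4.4. Apply Lemma 3.7 to the tight pairs and the induction $\psi_k$ to obtain $\mathcal P_M$.

Let $\mathcal F_M$ add $[\alpha]$ whenever the current set $\mathcal B$ of $\sigma$-facts, including the derived ones, satisfies one of the following:

1. $\alpha\in\mathcal P(\mathcal B-x)$ for some $x\in\mathrm{dom}(\mathcal B)\setminus I$;
2. $\alpha\in\mathcal P(\mathcal B-xy)$ for some edge $xy$ of $G(\mathcal B)$;
3. $\alpha\in\mathcal P_M(\mathcal B)$.

Each condition is a view and implies $\alpha\in\mathcal P(\mathcal B)$. Since $\mathcal P$ is sound, $\mathcal F_M$ is a materialising reasoner.

Suppose that $M$ does not halt, and let $(\mathcal A,\alpha)$ be a witness. Then $\alpha\in\mathcal P(\mathcal A)$. If conditions 1 and 2 fail on $\mathcal A$, the pair is tight, so condition 3 holds. Thus $\mathcal F_M$ is complete.

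Suppose that $M$ halts after $h$ steps. By Lemmas 4.4 and 4.5, there is a critical $\mathcal W$ on whose Gaifman graph $\psi_k$ has depth greater than $h+1$. Let $\alpha\in\mathcal P(\mathcal W)$ be a goal with $[\alpha]\not\subseteq\mathcal W$. Conditions 1 and 2 fail on $\mathcal W$, because $\mathcal P$ is sound and the ABoxes concerned are closed. So $(\mathcal W,\alpha)$ is tight, and condition 3 fails by Lemma 3.7. Hence $\mathcal F_M$ adds neither a $\sigma$-fact nor $\bot$ to $\mathcal W$. Since $\mathcal W$ is not closed, $\mathcal F_M$ is incomplete. ∎

Cuenca Grau et al. (2012) also allow tests that use queries other than $\mathcal Q$. A finite suite of this kind that is both necessary and sufficient for completeness would make the class verifiable. Under the assumptions of Theorem 4.6, such a suite therefore exists only if tests using $\mathcal Q$ alone already suffice.

## 5. Reasoners without Inequality

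### 5.1 Ontologies in $\mathcal{ELH}_\bot$

The logic $\mathcal{ELH}_\bot$ extends $\mathcal{EL}$ with role inclusions and $\bot$. Its witnesses unravel into directed trees, whose edges provide a clock without any inequality.

**Theorem 5.1.** *Let $\mathcal T$ be an $\mathcal{ELH}_\bot$-TBox.*

1. *For each UCQ $\mathcal Q$, the class of sound plain reasoners is testable if $\mathcal Q$ has a UCQ rewriting, and hard otherwise.*
2. *For each ground conjunctive query $\mathcal Q$, the class of plain materialising reasoners is testable if $\mathcal Q$ has a finite basis, and hard otherwise.*

*Proof.* A complete plain reasoner $\mathcal P$ exists (Pérez-Urbina, Motik, & Horrocks, 2010). Testability follows from Theorems 3.9 and 4.6, so we need only prove hardness.

*Forests.* A *$c$-forest* is an ABox whose domain is partitioned into at most $c$ rooted trees, with $I$ among the roots, such that each role assertion joins two roots or leads from a parent to a child. There is $c$ such that each witness $(\mathcal A,\alpha)$ receives a homomorphism from a witness on a $c$-forest. This is the usual unravelling into pseudo ditrees (Bienvenu et al., 2016), which we recall.

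For $\alpha=Q(\vec a)$, fix a match of $\mathcal Q$ in the canonical model. Select the individuals that it uses or whose anonymous trees it enters. For $\alpha=\bot$, select an individual at which $\bot$ is derived, or none if $\mathcal T$ is unsatisfiable. As roots take $I$, the selected individuals, and, for each selected individual occurring in $\mathcal A$, the arguments of one assertion that mentions it.

Keep the assertions among the roots, and attach to each root the forward unravelling of $\mathcal A$ at that root. The same $\mathcal{EL}$ concepts are derived at each root as before, so the match or the inconsistency persists. By compactness, a finite subforest suffices. It maps to $\mathcal A$, so it is satisfiable whenever $\mathcal A$ is.

*The program.* Call $u'$ a predecessor of $u$ if there is a role assertion $S(u',u)$. For a parameter $y$, let $\mathsf{Zero}=\{y\}$. Let $\mathsf{Succ}(u,u')$ hold if $u'$ is a predecessor of $u$ and there is a directed path, possibly empty, from $u$ to $y$. Apply rules (2)–(6), and write $\mathsf{Near}(r,y)$ for $\mathsf{Alive}(r)$.

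Let $\mathcal P'_M$ derive $\alpha$ if $\alpha\in\mathcal P(\mathcal A|_D)$ for some set
$$D=\{y\mid\mathsf{Near}(r_i,y)\text{ for some }i\},$$
where $r_1,\dots,r_m$ are individuals and $0\le m\le c$. This is a sound plain program.

If $M$ does not halt, then $\mathsf{Near}(r,y)$ holds whenever there is a directed path from $r$ to $y$, since the run can be reproduced along that path. Choosing the roots for the $r_i$ shows that $\mathcal P'_M$ misses no witness on a $c$-forest. By preservation under homomorphisms, it is complete.

Suppose that $M$ halts after $h$ steps. In a $c$-forest $\mathcal B$, let $y$ have depth greater than $h$, and let $y=u_0,u_1,\dots,u_h$ be its successive ancestors. None of them is a root. The only $\mathsf{Succ}$-edge leaving $u_j$ goes to its parent. The only one entering $u_j$ comes from $u_{j-1}$, and none enters $u_0$. The simulation is therefore exact, and $\mathsf{Near}(r,y)$ implies $r\in\{u_0,\dots,u_h\}$.

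Thus every element of $D$ has depth at most $h$ or lies at most $h$ steps below some $r_i$. So $D$ meets at most $(c+1)(h+1)$ levels of the forest, and paths in $G(\mathcal B|_D)$ have length bounded in terms of $c$ and $h$.

By Fact 2.4, the pairs $(\mathcal B|_D,\alpha)$ with $\alpha\in\mathcal P(\mathcal B|_D)$ that arise in this way form finitely many equivalence classes. Turn one pair from each class into a rule by replacing the individuals outside $I$ by variables. We obtain a finite set $\Delta$ of sound rules that derives, on each $c$-forest, every goal that $\mathcal P'_M$ derives. If $\mathcal P'_M$ is complete, then $\Delta$ misses no witness on a $c$-forest and is therefore a UCQ rewriting. This proves claim 1.

*Materialisation.* Let $\mathcal F'_M$ add $[\alpha]$ whenever $\mathcal P'_M$ derives $\alpha$ from the current facts. It is a plain materialising reasoner, and it is complete if $M$ does not halt.

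If $M$ halts, let $n$ bound the number of variables in the rules of $\Delta$. Consider a step of $\mathcal F'_M$ on a $c$-forest $\mathcal B$, justified by $\mathcal B|_D$. The reasoner $\Gamma_n$ can make the same step. If $\mathcal B|_D$ is unsatisfiable, then $\bot\in\mathcal P(\mathcal B|_D)$, so $\Gamma_n$ derives $\bot$. Otherwise, each role assertion added has the same ordered pair of arguments as an existing one, so the result is again a $c$-forest.

Hence, on each $c$-forest, $\Gamma_n$ either derives $\bot$ or reproduces all steps of $\mathcal F'_M$. If $\mathcal F'_M$ is complete, then $\Gamma_n$ misses no witness on a $c$-forest, so $\mathcal Q$ has a finite basis. This proves claim 2. ∎

In particular, for the examples in Theorems 3.21 and 3.38 of Cuenca Grau et al. (2012), completeness is undecidable from the source code of plain and of plain materialising reasoners, respectively.

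### 5.2 Irredundant Witnesses

For more expressive ontologies, inequality can sometimes be defined. Call a minimal witness *irredundant* if each homomorphism into it from a minimal witness is an isomorphism. Intuitively, no other witness subsumes it.

**Theorem 5.2.** *Let $\mathcal T$ be an $\mathcal{ALCHI}$-TBox and $\mathcal Q$ a UCQ without individuals such that some plain reasoner $\mathcal P$ is complete. If there are infinitely many irredundant witnesses up to isomorphism, then the class of sound plain reasoners is hard.*

*Proof.* Take $k$ from Proposition 2.2. Each witness receives a homomorphism from a minimal witness of treewidth less than $k$. In particular, irredundant witnesses have treewidth less than $k$.

Certain answers and unsatisfiability are definable in monadic disjunctive datalog (Bienvenu, ten Cate, Lutz, & Wolter, 2014), and hence in monadic second-order logic (MSO). Minimality is thus definable in MSO with quantification over sets of assertions.

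Consider the tuples $(\mathcal B,\beta,u,v)$ where $(\mathcal B,\beta)$ is a minimal witness of treewidth less than $k$ and $u\neq v$ are individuals of $\mathcal B$. By Courcelle's (1990) theorem, their tree encodings are recognised by a finite tree automaton. Read its states as predicates over the elements of a bag and the distinguished individuals, and read its transitions as rules. This gives a plain view $\mathsf{Neq}(x,y)$ that holds exactly when one of these tuples maps homomorphically to $(\mathcal A,\alpha,x,y)$.

On minimal witnesses of treewidth less than $k$, the identity map shows that $\mathsf{Neq}$ contains $\ne$. On irredundant witnesses, it equals $\ne$. Replace $\ne$ by $\mathsf{Neq}$ in the program $\mathcal P_M$ from the proof of Theorem 3.8. The result is plain. It is sound, since its output is still guarded by an unchanged call of $\mathcal P$.

If $M$ does not halt, the new program misses no minimal witness of treewidth less than $k$, so it is complete by preservation under homomorphisms. If $M$ halts, it misses every irredundant witness of sufficiently large depth. ∎

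### 5.3 A Case Where Verification Beats Testing

With inverse roles, a longer witness may fold onto a shorter one. A plain program then cannot count exactly, and verification can become decidable.

We use a special case of the decidability of boundedness for regular cost functions. This tool has previously been applied to boundedness of recursion, for example by Blumensath, Otto, and Weyer (2014).

**Fact 5.3** (Colcombet & Löding, 2010). *Given an MSO sentence $\chi$ and an MSO formula $\varphi(Y)$, it is decidable whether there is $N$ such that each finite labelled ranked tree satisfying $\chi$ has a set $Y$ of at most $N$ nodes satisfying $\varphi(Y)$.*

**Theorem 5.4.** *Let $\mathcal T=\{\exists R.\exists R^-.A\sqsubseteq A\}$, $\mathcal Q=\{A(x)\wedge B(x)\to Q(x)\}$, and $\sigma=\{A,B,R\}$. Completeness of sound plain reasoners is decidable, although even the class of plain materialising reasoners is not testable. With inequality, the class of materialising reasoners is hard.*

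*Proof.* For $n\ge0$, let
$$\mathcal Z_n=\{B(a_0),A(a_n)\}\cup\{R(a_{i-1},b_i),\,R(a_i,b_i)\mid1\le i\le n\}.$$
All ABoxes are satisfiable, and the witnesses are the pairs that receive a homomorphism from some $(\mathcal Z_n,Q(a_0))$.

For $n\ge1$, the query has no answer on any $\mathcal Z_n-x$. So $\Gamma_{2n}$ misses $(\mathcal Z_n,Q(a_0))$, although it misses no witness with at most $2n$ individuals. Hence the plain materialising reasoners are not testable, and there is no finite basis. Since $\mathcal T$ itself is a complete materialising reasoner, Theorem 4.6 gives the last claim.

A sound plain $\mathcal P$ is complete exactly when it derives $Q(a_0)$ from each $\mathcal Z_n$. We check $n=0$ directly. For the other cases, consider the *expansions* $(\mathcal E,Q(e))$ of $\mathcal P$, obtained by unfolding $Q$ into a set $\mathcal E$ of $\sigma$-atoms and reading variables as individuals. The program derives a goal from an ABox exactly when some expansion maps to that pair.

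Let $S$ consist of $e$ and the instances of $B$ in $\mathcal E$. Let $\delta(\mathcal E)$ be the distance in $G(\mathcal E)$ from $S$ to the instances of $A$, possibly infinite. A *target* is the second argument of an $R$-assertion. Call the expansion *flat* if no target is in $S$, is an instance of $A$, or is the first argument of an $R$-assertion.

We claim that, for $n\ge1$, the expansion maps to $(\mathcal Z_n,Q(a_0))$ if and only if it is flat and $\delta(\mathcal E)\ge2n$. Necessity is clear, since homomorphisms do not increase distances. For sufficiency, note that each edge joins a target to a non-target. Map a non-target at distance $2i$ from $S$ to $a_{\min(i,n)}$, and a target at distance $2i-1$ to $b_{\min(i,n)}$, allowing $i=\infty$. This is a homomorphism.

It remains to decide whether $\delta$ has a finite upper bound on flat expansions. Expansions are described by unfolding trees over the finite alphabet of rules. In such a tree, MSO can express that two occurrences of variables denote the same individual.

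Let $\chi$ say that the tree describes a flat expansion. Let $\varphi(Y)$ say that the atoms contributed by the nodes in $Y$ connect $S$ to an instance of $A$. The least size of such a $Y$ is within a constant factor of $\delta(\mathcal E)$, and no such $Y$ exists if $\delta(\mathcal E)=\infty$. Fact 5.3 thus decides the question. ∎

## 6. Conclusion

We have determined, for every first-order ontology and every UCQ, when the completeness of sound reasoners in datalog with inequality can be verified. Provided that some such reasoner is complete, verification is possible exactly when a finite black-box test already suffices. The same holds for materialising reasoners and local ground conjunctive queries, and both statements hold without inequality for $\mathcal{ELH}_\bot$. Outside the testable cases, every sound effective certification method must leave some complete reasoners uncertified. Our hard reasoners are artificial, so sufficient tests and analyses of restricted rule formats remain useful.

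Two questions are left open. We do not know whether locality can be removed from Theorem 4.6, which matters for queries over transitive roles. Nor have we found the exact boundary for plain reasoners in the presence of inverse roles; Theorems 5.2 and 5.4 give results on each side of it.
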